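\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
\begin{document}
\begin{frontmatter}
\title{An Exact Adaptive-Gain Sliding Mode Observer for Multi-Cell Converters with Unknown Lipschitz Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, an adaptive-gain second order sliding mode observer is constructed for a $p$-cell converter with a measured load current. The current equation contains a perturbation that has an \emph{unknown} Lipschitz constant $\chi$ and need not vanish on the sliding surface. For three cells and perturbations that do vanish there, Liu et al.\ (2013) stated that the current error converges in finite time under a gain inequality, and that the voltage errors converge exponentially. Their finite-time conclusion is shown to fail across commutations. With noise-free measurements, a modified observer is proven to slide on all but $O(\log(2+\chi))$ switching intervals, without a gain inequality or a dwell time. It recovers the voltages and the perturbation exactly in finite time if the jumps of the switching vector keep spanning $\mathbb R^{p-1}$. If each commutation time is known in advance, a variant recovers the voltages immediately after these jumps first span, whatever $\chi$ is, and no causal estimator can do so earlier. For small noise of known amplitude $\varepsilon$, regular switching of one cell at a time and an initial gain at most $\chi$, the voltage error of the modified observer has the optimal order $p\sqrt{\chi\varepsilon}$.
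\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}
Multi-cell converters divide a high source voltage among several switches by means of flying capacitors \citep{meynard}. Active balancing of these capacitors requires their voltages \citep{gateau}. One sensor per capacitor is costly, so the voltages are often estimated, either from a single output-voltage sensor \citep{farivar} or from the load current.

With three or more cells, no single switching mode is observable from the current. Information must be collected over several modes, as expressed by $Z(T_N)$-observability \citep{kang}; see \citet{tanwani} for general switched linear systems. On this basis, \citet{bejarano} designed super-twisting and adaptive observers, and \citet{defoort} designed a homogeneous finite-time observer. Later exact designs include the finite-time observer of \citet{bobtsov} for converters with a known model and the algebraic observer of \citet{ortega26} for state-affine systems.

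Perturbations with unknown bounds were considered by \citet{liu}. They used the second order sliding mode algorithm with linear terms (SOSML) of \citet{moreno} and scaled its four gains by one increasing function. Their Theorem 1 concerns three cells, bounded states and a perturbation that vanishes with the current error. It asserts that this error converges in finite time if
\begin{equation}\label{eq:old}
4\alpha_0k_{\alpha_0}>8k_{\lambda_0}^2\alpha_0+9\lambda_0^2k_{\lambda_0}^2 .
\end{equation}
Exponential convergence of the voltage errors is then deduced.

The difficulty is that the derivative of the current error jumps at the commutations. Such jumps are outside the usual setting of robust exact differentiation \citep{levant} and of adaptive super-twisting algorithms \citep{shtessel,obeid}. The differentiators of \citet{seeber23,seeber26} are exact immediately after initialization, but they use a known derivative bound and stored past measurements. To the author's knowledge, no earlier observer for the multi-cell converter has been proven exact under a nonvanishing perturbation with an unknown Lipschitz constant.

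In this paper, the jumps are first shown to invalidate the finite-time conclusion of \citet{liu}, even without a perturbation. A stronger result is then proven for a modified observer with the same injection and gain scaling. Without noise, the current error converges in finite time for any number of cells, any Lipschitz perturbation and any switching signal whose commutations do not accumulate. Neither (\ref{eq:old}) nor bounded states are needed, and the final gain has an explicit bound. Under a spanning condition on the switching, the voltage errors also vanish in finite time. If commutation times are known in advance, a variant attains the least possible convergence time. For small noise and regular switching of one cell at a time, upper and lower error bounds of the same order are obtained.

The main new component is a scalar differential equation that extracts the slope of the current just after a commutation and holds it. The SOSML algorithm supplies the slope just before the commutation. The perturbation cancels in their difference.

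The model is given in Section 2, and its observability is studied in Section 3. Section 4 contains the observer and the convergence theorems. Section 5 treats measurement noise and unknown circuit parameters.

\section{MODELING OF THE MULTI-CELL CONVERTER}
Consider $p\ge2$ cells with switch positions $S_j\in\{0,1\}$, a constant source $E$ and an $RL$ load. Define
\[
u_j=S_{j+1}-S_j,\qquad u=[u_1\ \cdots\ u_{p-1}]^T,\qquad V=[V_{c_1}\ \cdots\ V_{c_{p-1}}]^T,
\]
and let $\mathcal C=\mathrm{diag}(c_1,\dots,c_{p-1})$ contain the capacitances. The instantaneous model \citep{gateau}, with a perturbation $f$ and measurement noise $n$, is
\begin{equation}\label{eq:plant}
\left\{
\begin{aligned}
\dot I&=-\frac RLI+\frac ELS_p-\frac1Lu^TV+f(t),\\
\dot V&=\mathcal C^{-1}uI,\\
y&=I+n .
\end{aligned}
\right.
\end{equation}
The circuit parameters are known, except in Proposition \ref{prop:param}.

\begin{assump}\label{as:1}
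The switch positions are known and constant on the intervals $\Gamma_k=[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$ and $t_k\to\infty$.
\end{assump}
\begin{assump}\label{as:2}
The perturbation $f$ is Lipschitz with an \emph{unknown} constant $\chi$. The noise is measurable and $|n(t)|\le\varepsilon$ for a known $\varepsilon\ge0$.
\end{assump}

The sequence $(t_k)$ may include instants at which nothing switches. A constant resistance error $\Delta R$ gives $f=-\Delta R\,I/L$. This perturbation is Lipschitz along bounded trajectories, but it does not vanish with the observation error.

\section{HYBRID OBSERVABILITY ANALYSIS}
Let $u^k$ be the value of $u$ on $\Gamma_k$, and define the jumps
\[
d_k=u^k-u^{k-1},\qquad k\ge1 .
\]
Let $T_*$ be the first $t_k$ for which $d_1,\dots,d_k$ span $\mathbb R^{p-1}$, with $T_*=\infty$ if there is none.

\begin{prop}\label{prop:nec}
Let $n=0$, $\chi\ge0$, and let $t\le T_*$ be finite. No causal estimator returns $V(t)$ for all initial states and all $\chi$-Lipschitz perturbations.
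\end{prop}
\begin{proof}
Choose $v\ne0$ orthogonal to all $d_k$ with $t_k<T_*$. Then $u^Tv$ equals a constant $c$ on $[0,T_*)$. If $(I,V,f)$ satisfies (\ref{eq:plant}) on $[0,t]$, so does $(I,V+v,f+c/L)$. The two outputs coincide.
\end{proof}

Thus $Z(T_N)$-observability of the unperturbed model is not sufficient. For example, alternating between $[S_1,S_2,S_3]=[1,0,0]$ and $[1,1,0]$ is $Z(T_N)$-observable \citep[Section 3]{liu}. However, $d_k=\pm[1\ \ {-1}]^T$, so $T_*=\infty$.

\begin{remark}\label{rem:pwm}
In phase-shifted pulse-width modulation (PWM), $S_1$ has one pulse per period, and $S_{j+1}$ is $S_j$ delayed by $1/p$ of the period. If the duty ratio is not a multiple of $1/p$, the cells commute one at a time. A commutation of cell $j$ gives
\begin{equation}\label{eq:cell}
d_k^Tv=\pm(v_j-v_{j-1}),\qquad v_0=v_p=0 .
\end{equation}
Hence the jumps of any $p-1$ different cells span $\mathbb R^{p-1}$, and so do the $2p$ jumps of any period.
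\end{remark}

\section{ADAPTIVE-GAIN SOSML OBSERVER DESIGN}
The need for a modification is established first. Without a perturbation, the errors $e_1=I-\hat I$ and $e_V=V-\hat V$ of the observer of \citet{liu} satisfy
\begin{equation}\label{eq:liu}
\dot e_1=-\mu-\frac1Lu^Te_V,\qquad \dot e_V=\kappa\,\mathbf 1_{\{e_1=0\}}\,u\mu ,
\end{equation}
where $\kappa>0$ and the SOSML injection $\mu$ is continuous in time.

\begin{prop}\label{prop:counter}
Let $p=3$, and use phase-shifted PWM with a duty ratio in $(0,1/3)$. For any gains, no solution of (\ref{eq:liu}) with $e_V(0)\ne0$ has $e_1=0$ for all large $t$.
\end{prop}
\begin{proof}
Almost everywhere on $\{e_1=0\}$ one has $\dot e_1=0$, and hence $L\mu=-u^Te_V$. Therefore
\begin{equation}\label{eq:liu2}
\dot e_V=-\frac\kappa L\mathbf 1_{\{e_1=0\}}\,uu^Te_V .
\end{equation}
This equation is linear with bounded coefficients, so $e_V$ never vanishes.

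The vector $u$ cycles through $0$, $[-1\ \ 0]^T$, $0$, $[1\ \ {-1}]^T$, $0$, $[0\ \ 1]^T$. Suppose that $e_1=0$ eventually. From then on, $\mu=0$ on every interval with $u=0$. By continuity of $\mu$, the next interval starts with $u^Te_V=0$, and (\ref{eq:liu2}) keeps $e_V$ constant on it. So $e_V$ is eventually constant and orthogonal to $[-1\ \ 0]^T$ and $[0\ \ 1]^T$, a contradiction.
\end{proof}

The proof is unchanged if the indicator is given any measurable values in $[0,1]$ on $\{e_1=0\}$.

The proposed observer starts with the integrator
\begin{equation}\label{eq:q}
\dot q=\mathcal C^{-1}uy,\qquad q(0)=0 .
\end{equation}
Without noise, $\theta=V-q$ is constant. This reduction to parameter estimation follows \citet{ortega15}. On $\Gamma_k$, put $\tau=t-t_k$ and compute
\begin{equation}\label{eq:eta}
\eta(\tau)=y(t)-y(t_k)+\frac1L\int_{t_k}^t\left(Ry-ES_p+u^Tq\right)dt' .
\end{equation}
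The gain $l>0$ is constant on $\Gamma_k$. The initial slope of $\eta$ is estimated by
\begin{equation}\label{eq:hold}
\dot\zeta=\med\left\{\eta-l\tau^2,\ \frac{2\zeta}{\tau},\ \eta+l\tau^2\right\},\qquad a=\frac{2\zeta}{\tau^2},
\end{equation}
where $\med$ is the median. Its present slope is estimated by $b=a+z$, where
\begin{equation}\label{eq:sosml}
\left\{
\begin{aligned}
e_1&=\eta-\tau a-\xi,\\
\dot\xi&=\mu=\lambda_0\sqrt l\,|e_1|^{1/2}\sign(e_1)+k_{\lambda_0}le_1+z,\\
\dot z&\in\alpha_0l\sign(e_1)+k_{\alpha_0}l^2e_1 .
\end{aligned}
\right.
\end{equation}
Here $\sign(0)=[-1,1]$, and $\zeta$, $\tau a$, $\xi$, $z$ are zero at $\tau=0$. The current estimate $\hat I=y-e_1$ thus obeys
\[
\dot{\hat I}=-\frac RLy+\frac ELS_p-\frac1Lu^Tq+\frac{d(\tau a)}{d\tau}+\mu,\qquad \hat I(t_k)=y(t_k).
\]
The gains $\lambda_0,\alpha_0>0$ and $k_{\lambda_0},k_{\alpha_0}\ge0$ are arbitrary. Throughout, $C$ denotes constants that depend only on these four gains.

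For the adaptation, set $\nu=0$ if $\varepsilon=0$. Otherwise set $\nu=(2+RH/L)\varepsilon$, where $H$ is a known upper bound on the interval lengths. With the constant $K$ of Lemma \ref{lem:sosml} below, which is not needed when $\nu=0$, integrate
\begin{equation}\label{eq:test}
\dot J=\left(|\eta-\tau a|-l\tau^2-5\nu\right)_++\left(|e_1|-8K\nu\right)_+,\qquad J(0)=0 .
\end{equation}
An interval is \emph{accepted} if $J=0$ at its end, and \emph{rejected} otherwise. For arbitrary $l_0>0$ and $\gamma>1$, the gain $l_k$ used on $\Gamma_k$ is updated by
\begin{equation}\label{eq:law}
l_{k+1}=\begin{cases}l_k,&\text{if $\Gamma_k$ is accepted},\\ \gamma l_k,&\text{otherwise}.\end{cases}
\end{equation}
Changing a gain when a test fails is a standard device of switching adaptive control \citep{fu}. The comparison of slopes over different time scales in (\ref{eq:hold}) and (\ref{eq:test}) is in the spirit of \citet{lepski}.

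Let $a_k$ and $b_k$ be the final values of $a$ and $b$ on $\Gamma_k$. If $\Gamma_{k-1}$ and $\Gamma_k$ are both accepted, the pair
\begin{equation}\label{eq:pair}
(d_k,Y_k),\qquad Y_k=L(b_{k-1}-a_k),
\end{equation}
is added to a list at time $t_{k+1}$. The list is then scanned from newest to oldest, and each pair whose vector lies in the span of the newer vectors is deleted. At most $p-1$ pairs remain. Stack their rows $d_k^T$ in $D$ and their values $Y_k$ in $Y$. The estimates are
\begin{equation}\label{eq:out}
\hat\theta=D^+Y,\qquad \hat V=q+\hat\theta,\qquad \hat f=b+\frac1Lu^T\hat\theta ,
\end{equation}
where $D^+$ is the pseudoinverse and $\hat\theta=0$ while the list is empty. At $\tau=0$, $\hat f$ keeps its preceding value.

The following constants are used only in the analysis:
\begin{gather*}
\beta=\tfrac14\min\{\alpha_0,\lambda_0\sqrt{\alpha_0}\},\qquad \rho=\min\{1,\beta/4\},\qquad \omega^2=\sum_{j=1}^{p-1}\frac1{Lc_j},\\
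X=\chi+\omega^2\varepsilon,\qquad \bar l=\max\{l_0,\gamma X/\rho\}.
\end{gather*}
Let $N$ be the least nonnegative integer with $\gamma^Nl_0\ge X/\rho$.

\begin{thm}\label{thm:main}
Consider (\ref{eq:plant}) under Assumptions \ref{as:1} and \ref{as:2} with $\varepsilon=0$. For every initial state, every solution of the observer (\ref{eq:q})--(\ref{eq:out}) has the following properties.
\begin{enumerate}
\item[(i)] The gain never exceeds $\bar l$, and $e_1\equiv0$ on all but at most $N$ intervals. In particular, $e_1$ converges to zero in finite time.
\item[(ii)] If $\{d_k:k\ge j\}$ spans $\mathbb R^{p-1}$ for every $j$, then $\hat V=V$ and $\hat f=f$ after a finite time.
\item[(iii)] If every $M$ consecutive jumps span $\mathbb R^{p-1}$, then $\hat V(t)=V(t)$ for all $t\ge t_B$, where $B=(N+1)(M+1)$.
\end{enumerate}
\end{thm}

The proof uses two lemmas. They include noise for later use in Section 5. The first adds a cross term to an energy function, a classical construction for finite-time stability; compare \citet{bhat} and \citet{orlov}.

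\begin{lemma}\label{lem:sosml}
Let $\phi_1(x)=\lambda_0|x|^{1/2}\sign(x)+k_{\lambda_0}x$ and $\phi_2(x)=\alpha_0\sign(x)+k_{\alpha_0}x$. There are $K\ge1$ and $r_0\in(0,1]$, depending only on the four gains, with the following property. Let $0\le r\le r_0$, and let measurable inputs satisfy $|g|\le\beta/4$, $|m|\le r^2$ and $|\delta|\le r$. Then every solution of
\begin{equation}\label{eq:scaled}
x'=w-\phi_1(x+m)+\delta,\qquad w'\in g-\phi_2(x+m)
\end{equation}
with $x(0)=w(0)=0$ satisfies $|x+m|\le Kr^2$.
\end{lemma}
\begin{proof}
Define
\[
W=\alpha_0|x|+\tfrac12k_{\alpha_0}x^2+\tfrac12w^2,\qquad Q=\sqrt W,\qquad U=\tfrac23Q^3-\beta xw .
\]
The arithmetic--geometric mean inequality gives $\alpha_0|xw|\le Q^3$, so $\frac5{12}Q^3\le U\le\frac{11}{12}Q^3$. Write $\phi_i=\phi_i(x)$, $U_x=Q\phi_2-\beta w$ and $U_w=Qw-\beta x$. Then $U'=U_xx'+U_ww'$ almost everywhere. Any value of $\phi_2(0)$ may be used here, because $x'=0$ almost everywhere on $\{x=0\}$. Direct computation gives
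\[
U_x(w-\phi_1)+U_w(g-\phi_2)=-Q\phi_1\phi_2+\beta w\phi_1+2\beta x\phi_2-\beta(w^2+x\phi_2)+U_wg .
\]
Moreover,
\[
|w\phi_1|\le\frac{\sqrt2}{\alpha_0}Q\phi_1\phi_2,\quad x\phi_2\le\frac{Q\phi_1\phi_2}{\lambda_0\sqrt{\alpha_0}},\quad w^2+x\phi_2\ge W,\quad |U_w|\le2W .
\]
Since $(\sqrt2+2)/4<1$, it follows that
\begin{equation}\label{eq:nominal}
U_x(w-\phi_1)+U_w(g-\phi_2)\le-\tfrac12\beta W .
\end{equation}
If $r=0$, then $U$ stays zero and the claim holds.

Now let $0<r\le1$ and consider the region $Q\le1$. There $|U_x|\le CQ$ and $|w'|\le C$. Let $\mathbf 1$ denote the indicator of $\{|x|\le r^2\}$. The inputs $m$ and $\delta$ change $x'$ by at most $Cr$, and change $w'$ by at most $k_{\alpha_0}r^2+2\alpha_0\mathbf 1$. When $|x|\le r^2$, one also has $W\le w^2/2+Cr^2$ and $|x'-w|\le Cr$. With $\bar x=\med\{-r^2,x,r^2\}$, these facts and (\ref{eq:nominal}) give
\begin{align*}
U'&\le-\tfrac12\beta Q^2+2\alpha_0w^2\mathbf 1+C(rQ+r^2),\\
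(\bar xw)'&\ge w^2\mathbf 1-C(rQ+r^2).
\end{align*}
Hence $\tilde U=U-2\alpha_0\bar xw$ satisfies
\[
\tilde U'\le-\tfrac12\beta Q^2+C(rQ+r^2),\qquad |\tilde U-U|\le Cr^2Q .
\]
Choose $K_0\ge1$, depending only on the gains, so that $K_0r\le Q\le1$ implies $\tilde U'\le0$ and $Q^3/4\le\tilde U\le2Q^3$. Put $r_0=1/(3K_0)$. During an excursion above $Q=K_0r$, and as long as $Q\le1$, one has $Q^3/4\le2K_0^3r^3$. Thus $Q\le2K_0r<1$ at all times. The claim follows with $K=1+4K_0^2/\alpha_0$.
\end{proof}

\begin{lemma}\label{lem:interval}
On one interval, suppose that $\eta(\tau)=\int_0^\tau s+\tilde n(\tau)$, where $s$ is $X$-Lipschitz and $|\tilde n|\le\nu$. Assume $l\le\bar l$ and $8\bar l\nu\le r_0^2$. Then (\ref{eq:hold}) has a unique solution, (\ref{eq:sosml}) has a solution on the whole interval, and every solution has the following properties.
\begin{enumerate}
\item[(a)] If $l\ge X/\rho$, the interval is accepted.
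\item[(b)] If the interval is accepted, even with $l<X/\rho$, then for all $\tau>0$ up to its end,
\begin{equation}\label{eq:slopes}
|a(\tau)-s(0)|+|b(\tau)-s(\tau)|\le C\left(\sqrt{\bar l\nu}+\nu/\tau\right).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The right-hand side of (\ref{eq:hold}) is measurable in $\tau$, continuous in $\zeta$ and bounded by $|\eta|+l\tau^2$. A Carath\'eodory solution therefore exists. The difference $\Delta$ of two solutions obeys $|\dot\Delta|\le\min\{2l\tau^2,2|\Delta|/\tau\}$. So $|\Delta|/\tau^2$ is nonincreasing and tends to zero as $\tau\to0$, which gives $\Delta=0$. This is the uniqueness argument of \citet{nagumo}. The inclusion (\ref{eq:sosml}) is measurable in time and upper semicontinuous in the state, with compact convex values and linear growth. Its solutions thus exist on the whole interval \citep{filippov}.

Put $\tilde a=a-s(0)$. Since
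\begin{equation}\label{eq:taylor}
|\eta-\tau s(0)|\le\nu+X\tau^2/2
\end{equation}
and $|\dot\zeta-\eta|\le l\tau^2$, integration yields
\begin{equation}\label{eq:apriori}
|\tilde a(\tau)|\le\frac{2\nu}\tau+\frac{(X+2l)\tau}3 .
\end{equation}
If $\Pi$ is the projection onto $[\eta-l\tau^2,\eta+l\tau^2]$, then (\ref{eq:hold}) reads
\begin{equation}\label{eq:adot}
\tfrac12\tau^2\dot a=\Pi(\tau a)-\tau a .
\end{equation}

(a) Here $l\ge X$. Let $\sigma=\sqrt{2\nu/l}$. For $\tau\le\sigma$, (\ref{eq:apriori}) gives $|\tau\tilde a|\le4\nu$. For $\tau>\sigma$, (\ref{eq:taylor}) shows that $\tau s(0)$ lies in the range of $\Pi$. Then $\Pi(\tau a)$ lies between $\tau a$ and $\tau s(0)$, and (\ref{eq:adot}) becomes
\[
\tau\dot{\tilde a}=-2\vartheta\tilde a,\qquad \vartheta(\tau)\in[0,1].
\]
So $|\tilde a|$ is nonincreasing for $\tau>\sigma$. Applying (\ref{eq:apriori}) at $\sigma$, or in the limit $\tau\to0$ if $\sigma=0$, gives
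\begin{equation}\label{eq:late}
|\tilde a|\le2l\sigma,\qquad \left|\frac{d(\tau\tilde a)}{d\tau}\right|=|1-2\vartheta|\,|\tilde a|\le2l\sigma\qquad(\tau>\sigma).
\end{equation}
Because $2l\sigma\tau\le l\tau^2/2+4\nu$, the bound $|\tau\tilde a|\le l\tau^2/2+4\nu$ holds for all $\tau$. With (\ref{eq:taylor}), this gives $|\eta-\tau a|\le l\tau^2+5\nu$. The first term of (\ref{eq:test}) is zero.

Write $\tau\tilde a=P_1+P_2$, where $P_1$ equals $\tau\tilde a$ up to $\sigma$ and is constant afterwards. Then $|P_1|\le4\nu$ and $P_2(0)=0$. By (\ref{eq:late}), $|\dot P_2|\le r$ with $r=2l\sigma=\sqrt{8l\nu}\le r_0$. Define
\[
x=l\left(\int_0^\tau s-\tau s(0)-P_2-\xi\right),\qquad w=s-s(0)-z,\qquad m=l(\tilde n-P_1).
\]
Then $le_1=x+m$ and $|m|\le5l\nu\le r^2$. In the time variable $l\tau$, the pair $(x,w)$ solves (\ref{eq:scaled}) from the origin, with $\delta=-\dot P_2$ and $g=\dot s/l$. Since $|g|\le\rho\le\beta/4$, Lemma \ref{lem:sosml} gives $|e_1|\le8K\nu$. The second term of (\ref{eq:test}) is also zero.

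(b) Acceptance and (\ref{eq:adot}) imply that $|\dot a|\le10\nu/\tau^2$ and $|e_1|\le8K\nu$ almost everywhere. Fix $\tau$, and now let $\sigma$ be any number in $(0,\tau/2]$. Integrating from $\sigma$ and using (\ref{eq:apriori}) gives
\[
|a(\tau)-s(0)|\le12\nu/\sigma+\bar l\sigma .
\]
The function $G(\tau')=\int_0^{\tau'}s-\tau'a(\tau')-\xi(\tau')$ is continuous and equals $e_1-\tilde n$, so $|G|\le(8K+1)\nu$. Since $\bar l\nu\le1$, almost everywhere on $[\tau-\sigma,\tau]$ one has
\[
|\mu-z|\le C\sqrt{\bar l\nu},\qquad |\dot z|+|\dot s|\le C\bar l,\qquad \left|\frac{d(\tau'a)}{d\tau'}-a(\tau)\right|\le\frac{20\nu}\sigma .
\]
Therefore $\dot G$ differs there from $s(\tau)-b(\tau)$ by at most $C(\bar l\sigma+\nu/\sigma)$. The mean of $\dot G$ over this window has modulus at most $C\nu/\sigma$. Hence
\[
|b(\tau)-s(\tau)|\le C(\bar l\sigma+\nu/\sigma).
\]
To obtain (\ref{eq:slopes}), take $\sigma=\min\{\tau/2,\sqrt{\nu/\bar l}\}$, or let $\sigma\to0$ if $\nu=0$.
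\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any $\varepsilon\ge0$, (\ref{eq:plant}) and (\ref{eq:eta}) give $\eta=\int_0^\tau s_k+\tilde n$ on $\Gamma_k$, where
\[
s_k(\tau)=f(t)-\frac1L(u^k)^T\theta(t),\qquad \tilde n=n(t)-n(t_k)+\frac RL\int_{t_k}^tn .
\]
Here $|\tilde n|\le\nu$, and $s_k$ is $X$-Lipschitz because $\dot\theta=-\mathcal C^{-1}un$. Continuity of $f$ and $\theta$ gives
\begin{equation}\label{eq:jump}
L\left[s_{k-1}(t_k-t_{k-1})-s_k(0)\right]=d_k^T\theta(t_k).
\end{equation}

Let $\varepsilon=0$. By Lemma \ref{lem:interval}(a) and induction on $k$, a rejection occurs only when $l<X/\rho$, and the next gain is still at most $\bar l$. There are thus at most $N$ rejections. On an accepted interval, the continuous function $e_1$ is zero. This proves (i).

By Lemma \ref{lem:interval}(b), $a=s_k(0)$ and $b=s_k$ on every accepted interval. So (\ref{eq:jump}) shows that every recorded pair satisfies $Y_k=d_k^T\theta$. Deletions preserve the span of the list. Once this span is $\mathbb R^{p-1}$, one has $\hat\theta=\theta$ forever, and $\hat f=f$ inside every later accepted interval. All but finitely many pairs are recorded, which proves (ii).

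For (iii), divide the first $B$ intervals into $N+1$ blocks of $M+1$ intervals. One block contains no rejection. It records $M$ consecutive jumps by time $t_B$.
\end{proof}

\begin{remark}
Suppose, as in \citet{liu}, that $f$ vanishes whenever $e_1$ does. Then each accepted interval also gives the exact pair $(u^k,-La_k)$. If these pairs are recorded too, $\hat V=V$ in finite time whenever every tail of $(u^k)$ spans $\mathbb R^{p-1}$. This condition follows from the persistent excitation used there for exponential convergence. Note also that the gains simulated in that paper, $(\lambda_0,\alpha_0,k_{\lambda_0},k_{\alpha_0})=(2,4,2.5,20)$, violate (\ref{eq:old}), since $320<425$. Theorem \ref{thm:main} covers them with $\rho=1/4$.
\end{remark}

The convergence time of the voltages can be made independent of $\chi$. Suppose that $t_{k+1}$ is known at time $t_k$, as it is for a fixed PWM pattern, and make two changes.
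\begin{itemize}
\item If $J$ leaves zero at time $t'\in\Gamma_k$, restart (\ref{eq:eta})--(\ref{eq:test}) at time $(t'+t_{k+1})/2$ with the gain $\gamma l$. This rule replaces (\ref{eq:law}).
\item At each $t_k$, start a second copy of (\ref{eq:eta})--(\ref{eq:hold}), with $\tau^{3/2}$ in place of $l\tau^2$. Call its output $a^\circ$, and freeze it at the first $\tau>0$ with $|\eta-\tau a^\circ|=\tau^{3/2}$. For $k\ge1$, use the pair $(d_k,L(b_{k-1}-a^\circ))$ in the list as soon as $t>t_k$.
\end{itemize}
The first rule is causal, since it only needs a timer that runs while $J>0$.

\begin{thm}\label{thm:time}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\varepsilon=0$, and let each $t_{k+1}$ be known at $t_k$. The variant makes at most $N$ extra restarts, its gain is at most $\bar l$, and $e_1=0$ after a finite time. Moreover,
\[
\hat V(t)=V(t)\qquad\text{for all }t>T_* .
\]
Thus exact causal recovery of $V(t)$ for all initial states and Lipschitz perturbations is possible if and only if $t>T_*$.
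\end{thm}
\begin{proof}
Apply Lemma \ref{lem:interval} to each run between successive restarts. By part (a), $J$ stays zero once $l\ge\chi/\rho$. This gives the first three assertions. Any run in which $J$ becomes positive ends strictly before the next instant $t_k$. So the run that ends at $t_k$ is accepted, and $b_{k-1}$ is the exact final slope by part (b).

The uniqueness argument for (\ref{eq:hold}) also applies to the second copy, since now $|\Delta|=O(\tau^{5/2})$. For small $\tau>0$,
\[
|\eta-\tau s_k(0)|\le\chi\tau^2/2<\tau^{3/2}.
\]
As long as $|\eta-\tau s_k(0)|\le\tau^{3/2}$, substitution shows that the solution is $\zeta=s_k(0)\tau^2/2$. Thus $a^\circ=s_k(0)$ for all $\tau>0$, before and after freezing. By (\ref{eq:jump}), the exact value of $d_k^T\theta$ is available for all $t>t_k$. Hence $\hat\theta=\theta$ for $t>T_*$. Necessity is Proposition \ref{prop:nec}.
\end{proof}

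\section{ROBUSTNESS RESULTS}
Consider again the observer (\ref{eq:q})--(\ref{eq:out}), now with noise. Let $\Lambda$ be the largest value of $\|D^{-1}\|_\infty$ over the finitely many invertible matrices whose rows are taken from the $d_k^T$.

\begin{thm}\label{thm:noise}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\varepsilon>0$. Suppose that $0<h\le t_{k+1}-t_k\le H$ and that every $M$ consecutive jumps span $\mathbb R^{p-1}$. Put $B=(N+1)(M+1)$.
\begin{enumerate}
\item[(i)] If $8\bar l\nu\le r_0^2$, the gain never exceeds $\bar l$, and for all $t\ge t_B$,
\begin{equation}\label{eq:upper}
\|V(t)-\hat V(t)\|_\infty\le\Lambda L\left[C\left(\sqrt{\bar l\nu}+\frac\nu h\right)+2\omega^2BH\varepsilon\right].
\end{equation}
\item[(ii)] Suppose that the cells commute one at a time and that $\chi>0$. Then $\Lambda\le p-1$. For all sufficiently small $\varepsilon$ and every $k$, any estimator of $V(t_k)$, even one that knows $\chi$, has a worst-case error in $\|\cdot\|_\infty$ of at least
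\begin{equation}\label{eq:lower}
\tfrac12\lfloor p/2\rfloor L\sqrt{\chi\varepsilon}.
\end{equation}
\end{enumerate}
\end{thm}

In case (ii) with $l_0\le\chi$, the right-hand side of (\ref{eq:upper}) is at most
\[
C\sqrt{\gamma(2+RH/L)}\,(p-1)L\sqrt{\chi\varepsilon}+O(\varepsilon)\qquad(\varepsilon\to0).
\]
Its leading term matches (\ref{eq:lower}) up to a factor that depends only on the four gains, $\gamma$ and $RH/L$.

\begin{proof}
(i) Lemma \ref{lem:interval}(a) again gives $l\le\bar l$ and at most $N$ rejections. By (\ref{eq:slopes}) and (\ref{eq:jump}), each recorded pair satisfies
\[
|Y_j-d_j^T\theta(t_j)|\le CL\left(\sqrt{\bar l\nu}+\nu/h\right).
\]
Let $t\in\Gamma_k$ with $k\ge B$. Among $\Gamma_{k-B},\dots,\Gamma_{k-1}$ there are $M+1$ consecutive accepted intervals. So the recorded vectors with index above $k-B$ span $\mathbb R^{p-1}$. A deletion never changes the span of the vectors whose index exceeds a given value. Hence $D$ is invertible, all older pairs have been deleted, and $t-t_j\le BH$ for each stored pair. The entries of $d_j$ have modulus at most $2$, so
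\[
|d_j^T(\theta(t)-\theta(t_j))|\le2L\omega^2BH\varepsilon .
\]
Now (\ref{eq:upper}) follows from $\hat V-V=D^{-1}(Y-D\theta(t))$.

(ii) By (\ref{eq:cell}), the rows of an invertible $D$ correspond to $p-1$ different cells. Starting from $v_0=0$ or $v_p=0$, each $v_j$ is a signed sum of at most $p-1$ entries of $Dv$. Thus $\Lambda\le p-1$.

For the lower bound, let $\psi(x)=x(1-x)^2(1-5x/2)$ on $[0,1]$. It satisfies
\begin{gather*}
\psi(0)=\psi(1)=\psi'(1)=0,\qquad \psi'(0)=1,\qquad \int_0^1\psi=0,\\
|\psi|\le2/9,\qquad |\psi'|\le1,\qquad |\psi''|\le9 .
\end{gather*}
Put $A=\frac12\sqrt{\chi\varepsilon}$, $\sigma=9\sqrt{\varepsilon/\chi}$ and $v_j=LA\min\{j,p-j\}$. Then $|d_k^Tv|\le LA$, and $\sigma\le h$ for small $\varepsilon$. Define
\[
\tilde I(t)=-\frac{d_k^Tv}L\,\sigma\,\psi\!\left(\frac{t-t_k}\sigma\right)\quad\text{on }[t_k,t_k+\sigma],\ k\ge1,
\]
and $\tilde I=0$ elsewhere. Set
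\[
\tilde V=v+\int_0^t\mathcal C^{-1}u\tilde I,\qquad \tilde f=\dot{\tilde I}+\frac RL\tilde I+\frac1Lu^T\tilde V .
\]
Then $|\tilde I|\le2A\sigma/9=\varepsilon$ and $\tilde V(t_k)=v$ for every $k$. The jumps of $\dot{\tilde I}$ and $u^T\tilde V/L$ cancel, so $\tilde f$ is continuous. For small $\varepsilon$,
\[
|\dot{\tilde f}|\le\frac{9A}\sigma+\frac{RA}L+\omega^2\varepsilon=\frac\chi2+\frac{RA}L+\omega^2\varepsilon\le\chi .
\]
Let $(I^0,V^0)$ be an unperturbed trajectory. The two trajectories $(I^0\pm\tilde I,V^0\pm\tilde V)$, with perturbations $\pm\tilde f$ and noises $\mp\tilde I$, both produce $y=I^0$. For one of them the error at $t_k$ is at least $\|v\|_\infty$, which is (\ref{eq:lower}).
\end{proof}

\begin{remark}
Keep $v\ne0$ fixed in this construction, and let $\sigma\to0$ on a bounded time interval. The perturbation remains Lipschitz, with a growing constant, while $\tilde I\to0$ and $\tilde V\to v$ uniformly. So no causal estimator that is exact at a fixed time for every $\chi$ is continuous in the supremum norm of $y$. The restriction of Theorem \ref{thm:time} to noise-free measurements is therefore unavoidable.
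\end{remark}

Finally, the slope estimators do not need the circuit parameters.

\begin{prop}\label{prop:param}
Let $n=0$, let $f$ be Lipschitz, and use a known PWM pattern as in Remark \ref{rem:pwm}, with a duty ratio that is not a multiple of $1/p$. Suppose that $E\ne0$ is known and that $R,L,c_1,\dots,c_{p-1}$ are unknown. Run the slope estimators of Theorem \ref{thm:time} with the integral in (\ref{eq:eta}) omitted. Then $L$, all $c_j$ and $V$ are recovered exactly from the $2p$ commutations of any period in $(0,\infty)$ on which $I$ does not vanish.
\end{prop}
\begin{proof}
On a bounded time interval, $\dot I$ is Lipschitz between commutations with a common constant. The proof of Theorem \ref{thm:time} therefore gives its exact jumps. With $V_{c_0}=0$ and $V_{c_p}=E$, the jump at a commutation of cell $j$ is $\pm(V_{c_j}-V_{c_{j-1}})/L$, with a known sign. For $1\le j<p$,
\[
\frac{V_{c_j}(t)}L=\frac{V_{c_j}(0)}L+\frac1{Lc_j}\int_0^tu_jI ,
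\]
and the integral is known. Between the two commutations of cell $j$, $S_j$ is constant, so $u_j$ does not change sign. It is not identically zero there, because the pulses of $S_{j+1}$ have the same length as those of $S_j$ and are shifted. Since $I$ keeps its sign, the integral takes different values at the two commutations.

If $V_{c_{j-1}}/L$ is known, these two jumps thus determine $V_{c_j}(0)/L$ and $1/(Lc_j)$. Induction from $V_{c_0}=0$ gives these quantities for all $j<p$. A commutation of cell $p$ then gives $E/L$, and hence $L$.
\end{proof}

\section{CONCLUSIONS}
An adaptive-gain SOSML observer has been given for multi-cell converters with a Lipschitz perturbation of unknown size. Without noise, the current error converges in finite time with no gain inequality and no dwell time. If the jumps of the switching vector keep spanning, the voltages and the perturbation are also recovered exactly. With advance knowledge of the commutation times, the voltages are obtained at the earliest possible time. With small noise of known amplitude, regular switching of one cell at a time and $l_0\le\chi$, the voltage error has the optimal order. These results concern the continuous-time model with ideal switches. Sampled implementations and the best constant in the noise bound remain to be studied.

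\end{document}
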